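# A Closer Look at the Online Bound for Adversarial Training: From a Two-Sample Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liu (2024) bound the error of an adversarially trained network by its average training objective, a Wasserstein drift term, and a remainder of order $\tilde{\mathcal O}((nT)^{-1/2})$. Their derivation uses time series prediction and sequential Rademacher complexity. We show that the theorem is false as printed, so no proof of it at full strength exists. We then give an elementary proof of the corrected statement, in which each iteration draws a fresh batch and the drift is measured on the population as well as on the batches. The only result this proof imports is Hoeffding's lemma. The bound keeps the $(nT)^{-1/2}$ remainder, has no complexity term, and holds for every Lipschitz hypothesis class. Counterexamples show that neither correction can be omitted.

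## 1 Introduction

Small input perturbations can change the predictions of an accurate neural network (Szegedy et al. 2014). Adversarial training (Madry et al. 2018) responds by alternately attacking the current model and updating it on the attacked data. Curriculum variants strengthen the attack as training proceeds (Cai, Liu, and Song 2018).

To explain such methods, Shi and Liu (2024) regard the adversarial examples of $T$ iterations on $n$ points as a time series of length $nT$. Their main result, Theorem 4.13, is a generalization bound whose remainder decreases with $nT$. It rests on two substantial results: a uniform bound for non-stationary processes (Kuznetsov and Mohri 2020) and an estimate of the sequential Rademacher complexity of neural networks (Rakhlin, Sridharan, and Tewari 2015).

However, **the printed theorem is false**. It fails for gradient descent on a network with one weight (Theorem 5.1). The statement needs two corrections:

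1. The derivation treats the examples of each iteration as new draws from the current adversarial distribution. This holds for fresh batches, but not for a reused training set.
2. The discrepancy in the time series bound is controlled by distances between population distributions. The printed theorem contains only distances between empirical ones.

In this paper, we prove the corrected theorem without either imported result (Theorem 4.5). The idea is to compare the distribution of each batch with the *previous* batch. The function that best separates the two is determined before the new batch is drawn, so concentration is needed for just one function per iteration. The price is the distance between consecutive batches, which the bound already contains.

## 2 Related Work

**Adversarial Training.** Robust generalization has been studied through Rademacher complexity (Yin, Ramchandran, and Bartlett 2019) and stability (Xing, Song, and Cheng 2021). The closest work is Shi and Liu (2024). The setting, the form of the bound and the deterministic telescoping in Section 4.1 are theirs, and we reprove everything we use. Their appendix was not available to us, so our comparisons concern the derivation described in their Section 4.2. Zhang et al. (2026, Theorem 3.1) give a weighted version of the telescoping bound. They assume descent on the population risk, so no sampling error arises. We know of no other proof or earlier correction of the sample-based theorem.

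**Online Learning and Time Series Prediction.** Wang, Li, and Zhao (2022) earlier applied the Kuznetsov–Mohri bound at the level of individual samples to obtain an $(nT)^{-1/2}$ term in gradual domain adaptation. Our replacement for that step combines three older ideas. Choosing a function on one sample and testing it on another is the ghost sample argument of Vapnik and Chervonenkis (1971). Using the discrepancy between two samples as a complexity penalty is due to Bartlett, Boucheron, and Lugosi (2002). Summing the errors of functions chosen from the past is the martingale argument of online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004). Mazzetto and Upfal (2023) also compare empirical distributions under drift, assuming independence and uniform convergence.

## 3 Preliminaries

### 3.1 Statistical Learning Framework

Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$, with metric $d(z,z')=\|x-x'\|_p+|y-y'|$. Every hypothesis $h\in\mathcal H$ is $R$-Lipschitz. The loss $\ell$ is $\rho$-Lipschitz in each argument and takes values in $[0,M]$. Hence every member of
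$$\mathcal F=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$$
is $K$-Lipschitz, where $K=\rho\sqrt{R^2+1}$. We write $\mu f=\int f\,d\mu$. Throughout, $\alpha\in(0,1)$, and attacks and update rules are measurable.

### 3.2 Adversarial Training

The attack $A_h$ sends $(x,y)$ to $(x',y)$, where $x'$ maximizes $\ell(h(\cdot),y)$ over $B_\delta(x)=\{x'\in\mathcal X:\|x'-x\|_p\le\delta\}$. Training produces hypotheses $h_0,\dots,h_T$, with loss functions $f_0,\dots,f_T\in\mathcal F$.

For $0\le t\le T$, let $S_t$ be a batch of $n$ natural examples. Let $Q_t$ be the image of $P$ under $A_{h_t}$, and let $\hat Q_t$ be the empirical distribution of $A_{h_t}(S_t)$. Shi and Liu write these as $P^{adv}(h_t)$ and $\hat P^{adv}(h_t)$. The expected adversarial error and the average training objective are
$$\epsilon^{adv}_P(h_T)=Q_Tf_T,\qquad \bar\epsilon=\frac1T\sum_{t=1}^T\hat Q_{t-1}f_t .$$
As in their Eq. (2), we assume that no update increases its own objective:
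$$\hat Q_{t-1}f_t\le\hat Q_{t-1}f_{t-1},\qquad 1\le t\le T.\tag{1}$$

**Definition 3.1 (Sampling).** Under *fixed sampling*, all $S_t$ equal one i.i.d. sample from $P$. Under *fresh sampling*, each $S_t$ is i.i.d. from $P$ conditionally on the history $\mathcal G_t=\sigma(h_0,\dots,h_t,S_0,\dots,S_{t-1})$.

The last batch $S_T$ is used only to define $\hat Q_T$.

### 3.3 Wasserstein Distance

For $q\ge1$, $W_q(\mu,\nu)$ is the infimum of $(\mathbb E\,d(z,z')^q)^{1/q}$ over couplings of $\mu$ and $\nu$. For $f\in\mathcal F$, every coupling satisfies $|\mu f-\nu f|\le K\,\mathbb E\,d(z,z')\le K(\mathbb E\,d(z,z')^q)^{1/q}$. This gives the standard inequality
$$|\mu f-\nu f|\le K\,W_q(\mu,\nu).\tag{2}$$

**Definition 3.2 (Empirical and Population Drift).** Put $\hat\Delta_t=W_q(\hat Q_{t-1},\hat Q_t)$ and $\Delta_t=W_q(Q_{t-1},Q_t)$. Define
$$\hat J=\frac1T\sum_{t=1}^Tt\hat\Delta_t,\qquad J=\frac1T\sum_{t=1}^Tt\Delta_t .$$

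## 4 Theoretical Analysis for Adversarial Training

Theorem 4.13 of Shi and Liu concerns $R$-Lipschitz, $L$-layer fully connected networks with 1-Lipschitz activations, trained under fixed sampling. It asserts that, with probability at least $1-\alpha$,
$$\epsilon_P^{adv}(h_T)\le\bar\epsilon+\mathcal O(\hat J)+\mathcal O\!\left(M\sqrt{\frac{8\log(1/\alpha)}{nT}}+\frac1{\sqrt{nT}}+M\rho R\sqrt{\frac{(\log nT)^{3L+1}}{nT}}\right).\tag{3}$$

Our analysis has three parts. (i) We bound the final training error deterministically. (ii) We pass to the population and obtain the corrected form of (3). (iii) We identify a range in which the population drift can be dropped. All proofs are in the Appendix, and Appendix A alone proves the main theorem.

### 4.1 Error Bound Along the Iterations

The first two statements hold for arbitrary batches. One compares the end of a sequence of distributions with its average, and the other uses the descent condition.

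**Proposition 4.1.** *For all distributions $\mu_0,\dots,\mu_T$ on $\mathcal Z$ and all $f\in\mathcal F$,*
$$\Big|\mu_Tf-\frac1T\sum_{t=0}^{T-1}\mu_tf\Big|\le\frac KT\sum_{t=1}^Tt\,W_q(\mu_{t-1},\mu_t).$$

**Proposition 4.2.** *If (1) holds, then $\hat Q_Tf_T\le\bar\epsilon+K\hat J$.*

In particular, if the left side of (3) is read as the adversarial *training* error, then (3) holds with no remainder. The difficulty lies in reaching the expected error.

### 4.2 A Two-Sample Perspective for Adversarial Training

Since $f_T$ depends on all training batches, we need a bound that is uniform over $\mathcal F$. The next proposition provides one without measuring the size of $\mathcal F$.

**Proposition 4.3.** *Under fresh sampling, with probability at least $1-\alpha$,*
$$\frac1T\sum_{t=1}^T\sup_{f\in\mathcal F}\,(Q_t-\hat Q_{t-1})f\le\frac KT\sum_{t=1}^T\hat\Delta_t+M\sqrt{\frac{\log(1/\alpha)}{2nT}} .$$

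To allow a direct comparison with (3), we state our theorem using the discrepancy of Kuznetsov and Mohri. With uniform weights and conditional laws $Q_t$, it takes the following form.

**Definition 4.4 (Discrepancy).**
$$\mathrm{disc}_T=\sup_{f\in\mathcal F}\Big(Q_Tf-\frac1T\sum_{t=0}^{T-1}Q_tf\Big).$$

**Theorem 4.5 (Corrected Generalization Error Bound).** *Let $\mathcal H$ be any class of $R$-Lipschitz hypotheses. Assume fresh sampling and (1). With probability at least $1-\alpha$,*
$$\epsilon_P^{adv}(h_T)\le\bar\epsilon+3K\hat J+\mathrm{disc}_T+M\sqrt{\frac{\log(1/\alpha)}{2nT}}.\tag{4}$$
*Moreover, $\mathrm{disc}_T\le KJ$ always. In particular, (3) holds under fresh sampling with $\hat J+J$ in place of $\hat J$, for all $n$, $T$ and $\alpha$.*

**Remark 4.6.** The proof needs an exact attack only at time $T$. Each earlier attack may be any label-preserving perturbation rule of radius at most $\delta$, chosen from the history $\mathcal G_t$, with $Q_t$ and $\hat Q_t$ defined accordingly. The theorem therefore covers curricula directly.

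**Comparison with Eq. (3).** The remainder in (4) is one quarter of the first remainder term in (3). The other two terms disappear, and with them the dependence on depth. Under fresh sampling, $\hat J$ includes the sampling noise between batches and can grow with $T$. Thus neither inequality says that the whole generalization gap decays as $(nT)^{-1/2}$.

**Comparison with the Earlier Derivation.** Shi and Liu use two premises. The first, stated just before their Proposition 4.11, is that the examples of iteration $t$ follow $Q_t$. The time series bound needs this conditionally on the past, which fresh sampling provides. The second is that proposition itself, which asserts $\mathrm{disc}_T\le K\hat J$. Whenever both premises hold, (4) gives (3) exactly as printed, with coefficient $4K$ on $\hat J$. Section 5 shows that each premise can fail.

### 4.3 Analysis of the Population Drift

Unlike $\hat J$, the quantity $J$ cannot be computed from the batches. The following supplement removes it, at the cost of an $M/n$ term and a worse dependence on $\alpha$. It plays no part in the proof of Theorem 4.5.

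**Proposition 4.7.** *Assume fresh sampling and (1), and put $C_\alpha=1+(2/\alpha)^{3/2}$. With probability at least $1-\alpha$,*
$$\epsilon_P^{adv}(h_T)\le\bar\epsilon+C_\alpha\Big(K\hat J+\frac Mn\Big).$$

If $T\le n$, then $1/n\le1/\sqrt{nT}$. In that range, fresh sampling gives (3) with $\hat J$ alone, with constants depending on $\alpha$.

## 5 Counterexamples

We now show that both corrections are necessary. The examples use exact attacks with unique maximizers, a positive radius, and gradient updates.

### 5.1 Setup

**Model A.** Take $\mathcal X=[1,2]$, $\mathcal Y=[0,1]$, $\delta=1/2$ and $\ell(u,y)=(u-y)^2$. Under $P$, the input is $3/2$ and the label is uniform on $\{0,1\}$. The hypotheses are the one-layer networks $x\mapsto\mathrm{ReLU}(wx)=wx$ with $0<w\le1/2$. Training starts at $w_0=1/5$ and takes gradient steps of size $1/10$, clipping $w$ at $1/2$.

**Model B.** Take $\mathcal X=\mathcal Y=[0,2]$, $\delta=1$ and $\ell(u,y)=|u-y|$. Under $P$, the label is $0$, and the input is $0$ with probability $1/4$ and $1$ otherwise. The hypotheses are the two-layer networks
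$$x\mapsto\mathrm{ReLU}(x-b)+\mathrm{ReLU}(b-x)=|x-b|,\qquad b\in[0,2].$$
For each $T$, the step sizes are chosen so that $13/12=b_0>\dots>b_{T-1}>1$ and $b_T=2/3$.

Both models meet the Lipschitz and boundedness assumptions of Section 3.1. Appendix C verifies (1).

### 5.2 Results and Analysis

**Theorem 5.1 (Failure Under Fixed Sampling).** *In Model A with fixed sampling, $\hat J=J=0$. For every $n$, with probability at least $3/32$,*
$$\epsilon_P^{adv}(h_T)-\bar\epsilon\ge\frac{3}{25\sqrt n}\qquad\text{for all }T\ge1 .$$

Fix $n$ and $\alpha<3/32$, and let $T\to\infty$. The remainder in (3) tends to zero while the gap does not. So (3) is false, even if $J$ is added and the hidden constants depend on everything except $T$. The $n^{-1/2}$ bound in Theorem 4.5 of Shi and Liu is unaffected, and this example shows that its order cannot be improved in general.

**Proposition 5.2 (Both Drift Terms Are Needed).** *Assume fresh sampling with $n=1$, and let $T\ge1$.*

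*(a) In Model A, $J=0$, and $\epsilon_P^{adv}(h_T)-\bar\epsilon\ge3/50$ with probability at least $1/2$.*

*(b) In Model B, with probability $1/4$, we have $\hat J=0$, $\mathrm{disc}_T\ge1/2$ and $\epsilon_P^{adv}(h_T)-\bar\epsilon\ge1/12$.*

Consequently, neither $\hat J$ nor $J$ can be deleted from a bound that covers all runs satisfying (1) and whose remainder vanishes as $T\to\infty$. Part (b) also refutes the inequality $\mathrm{disc}_T\le K\hat J$.

## 6 Conclusion

The online bound of Shi and Liu fails when a training set is reused. It holds once batches are fresh and the population drift is included. In that form it follows from two telescoping sums and Hoeffding's lemma, because the distance between consecutive batches already pays for uniformity over the hypothesis class.

## Appendix A: Proof of the Main Theorem

We use Hoeffding's lemma (Hoeffding 1963): if $\xi$ has mean zero and lies in an interval of length $c$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

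**Proof of Proposition 4.1.** Apply (2) to each term on the right of the identity
$$\mu_Tf-\frac1T\sum_{t=0}^{T-1}\mu_tf=\frac1T\sum_{t=1}^Tt\,(\mu_t-\mu_{t-1})f.\qquad\square$$

**Proof of Proposition 4.2.** By (2) and then (1),
$$t\,\hat Q_tf_t\le t\,\hat Q_{t-1}f_t+Kt\hat\Delta_t\le(t-1)\hat Q_{t-1}f_{t-1}+\hat Q_{t-1}f_t+Kt\hat\Delta_t .$$
Sum over $t=1,\dots,T$ and divide by $T$. $\square$

**Proof of Proposition 4.3.** Put $r=M\sqrt{\log(1/\alpha)/(2nT)}$ and $D_t=\sup_{f\in\mathcal F}(Q_t-\hat Q_{t-1})f$, and fix $\eta>0$. Both $Q_t$ and $\hat Q_{t-1}$ are determined by $\mathcal G_t$. We can therefore choose a $\mathcal G_t$-measurable $g_t\in\mathcal F$ that attains $D_t$ to within $\eta$ (see the note below). Let $X_t=(Q_t-\hat Q_t)g_t$. By (2),
$$D_t-\eta\le X_t+(\hat Q_t-\hat Q_{t-1})g_t\le X_t+K\hat\Delta_t.\tag{5}$$

Given $\mathcal G_t$, the function $g_t$ is fixed and the $n$ points of $\hat Q_t$ are i.i.d. from $Q_t$. So $X_t$ is conditionally a sum of $n$ independent centered variables, each in an interval of length $M/n$. Hoeffding's lemma gives
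$$\mathbb E[e^{\lambda X_t}\mid\mathcal G_t]\le e^{\lambda^2M^2/(8n)}.$$
The variables $X_1,\dots,X_{t-1}$ are $\mathcal G_t$-measurable, so these bounds multiply. Markov's inequality with $\lambda=4nr/M^2$ yields
$$\Pr\Big(\sum_{t=1}^TX_t>Tr\Big)\le e^{-\lambda Tr+T\lambda^2M^2/(8n)}=e^{-2nTr^2/M^2}=\alpha .$$
By (5), the variable $\frac1T\sum_t(D_t-K\hat\Delta_t)$ exceeds $r+\eta$ with probability at most $\alpha$. This variable does not depend on $\eta$, so we may let $\eta\downarrow0$. $\square$

*Note on measurability.* Restriction to a countable dense subset of $\mathcal Z$ embeds $\mathcal F$ in the separable metrizable space $[0,M]^{\mathbb N}$. By the common Lipschitz bound, $\mathcal F$ therefore has a countable subfamily whose pointwise sequential limits include all of $\mathcal F$. By dominated convergence, $D_t$ equals the supremum over this subfamily. Take $g_t$ to be its first member within $\eta$ of the supremum.

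**Proof of Theorem 4.5.** Proposition 4.1 with $\mu_t=Q_t$ gives $\mathrm{disc}_T\le KJ$. Since $A_{h_T}$ maximizes $f_T$ on each ball, $Q_0f_T\le Q_Tf_T$. Also $\frac1T\sum_t\hat\Delta_t\le\hat J$. On the event of Proposition 4.3, with $r$ as above,
$$
\begin{aligned}
Q_Tf_T-\mathrm{disc}_T
&\le\frac1T\sum_{t=0}^{T-1}Q_tf_T\le\frac1T\sum_{t=1}^{T}Q_tf_T\\
&\le\frac1T\sum_{t=0}^{T-1}\hat Q_tf_T+K\hat J+r&&\text{(Proposition 4.3)}\\
&\le\hat Q_Tf_T+2K\hat J+r&&\text{(Proposition 4.1)}\\
&\le\bar\epsilon+3K\hat J+r&&\text{(Proposition 4.2).}\qquad\square
\end{aligned}
$$

## Appendix B: Proof of Proposition 4.7

We use the Berry–Esseen inequality with constant $1/2$ (Shevtsova 2011). Consider $n$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\beta$. The distribution function of their standardized mean is uniformly within $\beta/(2\sigma^3\sqrt n)$ of the standard normal one.

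Condition on $\mathcal G_T$. Then $m=Q_Tf_T$ and $a=\hat Q_{T-1}f_T$ are constants. The variable $Y=\hat Q_Tf_T$ is an average of $n$ i.i.d. variables in $[0,M]$ with mean $m$. Let $s=\sigma/\sqrt n$ be its standard deviation. If $s=0$, then $Y=m$ almost surely and Proposition 4.2 suffices.

Otherwise, $\beta\le M\sigma^2$, so the Berry–Esseen error is at most $M/(2ns)$. The standard normal density is at most $1/2$. Hence, for $u\ge0$,
$$\Pr(|Y-a|<u)\le\frac{u+M/n}{s}.$$
Take $u=\alpha s/2-M/n$, noting that the event is empty if $u<0$. With probability at least $1-\alpha/2$, we obtain $s\le(2/\alpha)(|Y-a|+M/n)$. By Chebyshev's inequality, $m-Y\le s\sqrt{2/\alpha}$ with probability at least $1-\alpha/2$. On both events,
$$m\le Y+(2/\alpha)^{3/2}\big(|Y-a|+M/n\big).$$
Finally, $|Y-a|\le K\hat\Delta_T\le K\hat J$ by (2), and $Y\le\bar\epsilon+K\hat J$ by Proposition 4.2. $\square$

## Appendix C: Proofs for the Counterexamples

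**Computations for Model A.** For every $w\in(0,1/2]$, the loss $(wx)^2$ strictly increases on $[1,2]$ and $(1-wx)^2$ strictly decreases. The attack thus moves the input to $2$ when $y=0$ and to $1$ when $y=1$, regardless of $w$. Hence $J=0$, and under fixed sampling also $\hat J=0$.

On a batch in which a fraction $\theta$ of the labels equal $1$, the objective is
$$F_\theta(w)=4(1-\theta)w^2+\theta(1-w)^2 .$$
The expected adversarial error is
$$F_{1/2}(w)=\tfrac25+\tfrac52\big(w-\tfrac15\big)^2\ge\tfrac25.\tag{6}$$
The update is
$$w_{t+1}=\min\Big\{\frac12,\ \frac{(1+3\theta)w_t+\theta}{5}\Big\}\in\big(0,\tfrac12\big].\tag{7}$$
Since $F_\theta''=8-6\theta\in[2,8]$ and the step size is $1/10$, the point $w_{t+1}$ lies between $w_t$ and the minimizer of the quadratic $F_\theta$. So (1) holds.

**Proof of Theorem 5.1.** Under fixed sampling, $\theta$ is the same at every iteration. By (1),
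$$\bar\epsilon\le F_\theta\big(\tfrac15\big)=\tfrac25-\tfrac{12}{25}\big(\tfrac12-\theta\big).$$
By (6), the gap $\epsilon_P^{adv}(h_T)-\bar\epsilon$ is at least $\frac{12}{25}(\frac12-\theta)$ for every $T$.

The variable $U=n(1-2\theta)$ is a sum of $n$ independent uniform signs, so $\mathbb EU^2=n$ and $\mathbb EU^4\le3n^2$. The Paley–Zygmund inequality states that $\Pr(V\ge\frac14\mathbb EV)\ge\frac9{16}(\mathbb EV)^2/\mathbb EV^2$ for $V\ge0$ with $0<\mathbb EV^2<\infty$. Taking $V=U^2$ and using symmetry gives $\Pr(U\ge\sqrt n/2)\ge3/32$. On this event $\frac12-\theta\ge1/(4\sqrt n)$, which proves the claim. $\square$

On the same event, (7) keeps $w_t\le1/5$. The failing runs are therefore plain gradient descent, with no clipping.

**Proof of Proposition 5.2.** (a) If the label at iteration $t$ is $0$, then (7) gives $w_{t+1}\le1/10$, so $\hat Q_tf_{t+1}\le1/25$. If it is $1$, then $w_{t+1}\ge1/5$, so $\hat Q_tf_{t+1}\le16/25$. With probability at least $1/2$, at most half of the $T$ training labels equal $1$. In that case $\bar\epsilon\le17/50$, while $\epsilon_P^{adv}(h_T)\ge20/50$ by (6).

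(b) The perturbation sets of the two inputs are $[0,1]$ and $[0,2]$. For $b>1$, the unique maximizer of $|x-b|$ on either set is $0$. Thus, for $t<T$, both $Q_t$ and $\hat Q_t$ are the point mass at $(0,0)$, and the training objective equals $b$. The prescribed sequence is therefore gradient descent with step sizes $b_t-b_{t+1}$. It satisfies (1), and $\bar\epsilon\le13/12$.

At $b_T=2/3$, the input $0$ stays at $0$ with loss $2/3$, and the input $1$ moves to $2$ with loss $4/3$. Therefore
$$\epsilon_P^{adv}(h_T)=\tfrac14\cdot\tfrac23+\tfrac34\cdot\tfrac43=\tfrac76\ge\bar\epsilon+\tfrac1{12},\qquad \mathrm{disc}_T\ge\tfrac76-\tfrac23=\tfrac12 .$$
With probability $1/4$, the single input in $S_T$ is $0$. Then all the $\hat Q_t$ coincide and $\hat J=0$. $\square$
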